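# The Exact Threshold for Global Minimization of the Displacement of Nonself Lipschitz Mappings on Bounded Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $U$ be a bounded, closed and convex subset of a real Hilbert space, and let $T:U\to V$ be a $k$-Lipschitz mapping with $\|y-Ty\|\le\delta$ for some $y\in U$. We ask how many evaluations of $T$ are needed to find $x$ with $\|x-Tx\|\le c$, in the worst case over $T$ and over closed convex sets $V$ at a given distance $d$ from $U$. Up to an arbitrarily small change of $c$, this number is polynomially equivalent to a covering number of the caps of $U$, for deterministic and randomized algorithms alike. We deduce, for every $U$, $k$ and $\delta\ge d$, a formula for the threshold above which finitely many evaluations suffice and below which no finite number does. For nonexpansive mappings, the threshold equals $\delta$ if and only if $U$ is compact or $\delta=d$, which is the case of best proximity points.

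*2020 Mathematics Subject Classification.* Primary 47H09; Secondary 41A65, 65Y20, 90C26

*Keywords.* global minimization problem, best proximity point, nonself mapping, oracle complexity, measure of noncompactness

## 1. Introduction

Best proximity point theory deals with equations $Tx=x$ which have no solution. If $U$ is a subset of a normed space $X$ and $T:U\to X$, one looks instead for a point of $U$ whose displacement $\|x-Tx\|$ is small. The classical result is due to Fan.

**Theorem 1.1.** ([6]) *Every continuous mapping $T$ from a nonempty compact convex set $U\subset X$ into $X$ has a point $p\in U$ with $\|p-Tp\|=\operatorname{dist}(Tp,U)$.*

Fan's point need not solve the global problem
$$\text{minimize }\|x-Tx\|\ \text{ over } x\in U, \tag{1}$$
which is not convex even when $T$ is nonexpansive. If $T$ maps $U$ into $V$, the value of (1) is at least $d(U,V):=\inf\{\|x-z\|:x\in U,\ z\in V\}$. A point attaining this bound is a *best proximity point*. Such points are studied because they solve (1); see [2].

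In 2003, Nakajo and Takahashi [11] gave a strongly convergent hybrid method for fixed points of nonexpansive mappings. Jacob *et al.* [10] adapted it to best proximity points in 2017. Suparatulatorn and Suantai [16] then considered best proximally nonexpansive mappings, and Puangpee and Suantai [14] considered pairs of such mappings. The last paper, which is our starting point, poses (1) as its aim. Like its predecessors, it treats the case in which the value of (1) is exactly $d(U,V)$. However, the inequality behind its algorithms holds at every level: if $T$ is $k$-Lipschitz and $\|y-Ty\|\le\delta$, then
$$\|Tx-y\|\le k\|x-y\|+\delta\quad\text{for all }x\in U. \tag{2}$$
This raises the question of how well (1) can be solved in general.

The complexity results known to us concern self-mappings. Park and Ryu [13] found the exact complexity of reducing the displacement of nonexpansive mappings and contractions with a fixed point in Hilbert space. For $k>1$, Hirsch, Papadimitriou and Vavasis [9] proved exponential lower bounds on the cube. Diakonikolas [5] showed that the level $(k-1)\operatorname{diam}U$ can be approached efficiently, and Bravo, Cominetti and Lee [3] improved this to Goebel's bound $(1-1/k)\operatorname{diam}U$ from [7]. These results do not compare the attainable displacement with a positive minimum in (1), and they do not take the shape of $U$ into account.

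In this paper we determine how well (1) can be solved on each bounded, closed and convex subset $U$ of a Hilbert space. We count only evaluations of $T$, and we take the worst case over closed convex targets $V$ with $d(U,V)=d$. We give an algorithm (Theorem 3.1) and a lower bound for all randomized algorithms (Theorem 3.2), both governed by the covering numbers of the caps of $U$. Together they give the exact threshold $\Phi$ for the displacement that can be guaranteed when some point has displacement at most $\delta$ (Theorem 3.3).

For nonexpansive mappings on a noncompact set, $\Phi=\delta$ holds only when $\delta=d$. Thus the level assumed in [10, 14, 16] is the only one that finitely many evaluations can approach arbitrarily closely. We also find the order of the loss just above that level. On the unit ball of $\mathbb R^n$, the number of evaluations jumps at the threshold from a bound independent of $n$ to an exponential in $n$.

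## 2. Preliminaries

Throughout, $H\neq\{0\}$ is a real Hilbert space and $U\subset H$ is nonempty, closed and convex, with diameter at most $R$, where $0<R<\infty$. We fix
$$k>0,\qquad 0\le d\le\delta .$$
We write $B(a,r)$ for a closed ball and $P_A$ for the metric projection onto a nonempty closed convex set $A$. Since $P_A$ is nonexpansive,
$$A\cap B(a,r)\subset B(P_Aa,r). \tag{3}$$
Let $\mathcal N(A,r)$ be the least number of closed balls of radius $r$ that cover $A$. The Hausdorff measure of noncompactness is $\chi(A):=\inf\{r>0:\mathcal N(A,r)<\infty\}$. A ball of radius $r$ in an infinite-dimensional affine subspace has measure $r$.

**Definition 2.1.** For a nonempty closed convex set $V$ with $d(U,V)=d$, let $\mathcal T(V)$ be the class of $k$-Lipschitz mappings $T:U\to V$ such that $\|y-Ty\|\le\delta$ for some $y\in U$.

An *algorithm with $q$ evaluations* chooses $x_1,\dots,x_q\in U$, each as a function of the earlier values of $T$. It may depend on $U$, $V$ and all numerical parameters. It *reaches the level $c$* if $\min_i\|x_i-Tx_i\|\le c$.

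Let $Q(c)$ be the least $q$ such that, for every such $V$, some algorithm with $q$ evaluations reaches $c$ for all $T\in\mathcal T(V)$. Define $Q_{\rm ran}(c)$ in the same way for randomized algorithms that succeed with probability at least $1/2$ for each $T$. Thus $1\le Q_{\rm ran}(c)\le Q(c)\le\infty$.

For $d=0$ one may take $V=H$, so this case covers arbitrary nonself Lipschitz mappings.

**Definition 2.2.** For a unit vector $e$, put $\sigma(e):=\max_{x\in U}\langle x,e\rangle$. The *cap* of depth $s\ge0$ in the direction $e$ is
$$U(e,s):=\{x\in U:\langle x,e\rangle\ge\sigma(e)-s\}.$$
We set
$$\mathcal N_U(s,r):=\sup_{\|e\|=1}\mathcal N(U(e,s),r),\qquad \chi_U(s):=\inf\{r>0:\mathcal N_U(s,r)<\infty\}.$$

The function $\mathcal N_U$ is nondecreasing in $s$ and nonincreasing in $r$. The function $\chi_U$ is a relative of the moduli of noncompact convexity of Goebel and Sękowski [8] and Banaś [1]. Here the number of balls must be bounded uniformly in $e$.

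For $a\in U$, let $\operatorname{dep}(a):=\operatorname{dist}(a,H\setminus U)$. Then $B(a,\operatorname{dep}(a))\subset U$. By separating $U$ from an almost nearest point of its complement, we see that
$$\text{for each }\tau>0\text{ there is a unit vector }e\text{ with }a\in U(e,\operatorname{dep}(a)+\tau). \tag{4}$$

**Definition 2.3.** Let $c>\delta$. A quadruple $(s,r,\rho,b)\in[0,\infty)^4$ is *critical at level $c$* if

- **(C1)** $b\ge d+s$, in case $d>0$ (there is no condition if $d=0$);
- **(C2)** $b^2+(r-\rho)^2\le\delta^2$;
- **(C3)** $(t+c-b)^2+\rho^2\le k^2(t^2+r^2)$ for all $t\in[0,s]$.

Let $\Gamma(c)$ be the set of these quadruples, and put
$$E(c):=\sup\{\mathcal N_U(s,r):(s,r,\rho,b)\in\Gamma(c)\},$$
with $E(c):=1$ if $\Gamma(c)=\emptyset$.

These conditions describe a planar configuration. The assignment $(0,r)\mapsto(b,\rho)$ has displacement at most $\delta$. It is compatible, for the Lipschitz constant $k$, with each assignment $(t,0)\mapsto(t+c,0)$, $0\le t\le s$.

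The set $\Gamma(c)$ is closed and does not depend on $U$. Its elements satisfy $b\le\delta$, $\rho\le kr$ and $kr\ge c-\delta>0$. Lowering the level makes (C3) strict. Hence, if $\delta<c<c'$, then
$$(s,r,\rho,b)\in\Gamma(c')\ \Longrightarrow\ (s,\lambda r,\lambda\rho,b)\in\Gamma(c)\ \text{ for all }\lambda<1\text{ close to }1. \tag{5}$$

**Lemma 2.4.** (Kirszbraun–Valentine [17]) *A $k$-Lipschitz mapping from a subset of $H$ into $H$ has a $k$-Lipschitz extension to $H$.*

The next lemma is the familiar estimate behind ball iterations for fixed points; compare [15].

**Lemma 2.5.** *Let $\eta>0$ and $p_1,\dots,p_q\in H$. Call $a+u\in B(a,r)$ **equatorial** for $p_1,\dots,p_q$ if*
$$\|u\|\ge r-\eta\quad\text{and}\quad|\langle u,p_i\rangle|\le\eta\|p_i\|\ \text{ for all } i.$$
*If $r\le\eta$, every point of the ball is equatorial. If $r>\eta$, the nonequatorial points are covered by at most $2q+1$ balls of radius $\sqrt{r^2-\eta^2}$.*

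*Proof.* The first claim is clear. Let $r>\eta$. If $\|u\|<r-\eta$, then $\|u\|^2\le r^2-\eta^2$. If $\langle u,e\rangle>\eta$ with $e=\pm p_i/\|p_i\|$, then $\|u-\eta e\|^2\le r^2-\eta^2$. □

**Lemma 2.6.** *Let $A\subset U$ be nonempty, closed and convex. Let $\|e\|=1$, $0<\eta<r$ and $q\in\mathbb N$. If $\mathcal N(A,r)>(2q+1)^{\lceil R^2/\eta^2\rceil}$, then there are $a\in A$ and $u_1,\dots,u_q\in H$ with*
$$a+u_j\in A,\quad\|u_j\|=r-\eta,\quad|\langle u_j,e\rangle|\le\eta,\quad|\langle u_i,u_j\rangle|\le\eta R\ \ (i\ne j). \tag{6}$$

*Proof.* Suppose that no such system exists. Consider a ball $B(a,r_1)$ with $a\in A$ and $r<r_1\le R$. For as long as possible, choose $a+u_j\in A\cap B(a,r_1)$ equatorial for $e,u_1,\dots,u_{j-1}$. If $q$ choices were possible, shortening each $u_j$ to length $r-\eta$ would give (6), because $A$ is convex.

So there is a list of at most $q$ vectors for which no point of $A\cap B(a,r_1)$ is equatorial. By Lemma 2.5 and (3), this set is covered by $2q+1$ balls of radius $\sqrt{r_1^2-\eta^2}$ with centers in $A$. Start with one ball of radius $R$ and repeat. After at most $\lceil R^2/\eta^2\rceil$ rounds the radii are at most $r$, contrary to the hypothesis. □

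**Lemma 2.7.**

*(a) For $0<\lambda\le1$, we have $\mathcal N_U(\lambda s,\lambda r)\ge\mathcal N_U(s,r)$ and $\chi_U(\lambda s)\ge\lambda\chi_U(s)$.*

*(b) If $U$ has empty interior, then $\chi_U(s)=\chi(U)$ for all $s>0$.*

*(c) If $U$ is not compact, there is $\beta>0$ such that $\chi_U(s)\ge\beta\sqrt s$ for all small $s>0$.*

*Proof.* (a) For $p\in U(e,0)$ we have $p+\lambda(U(e,s)-p)\subset U(e,\lambda s)$.

(b) Clearly $\chi_U(s)\le\chi(U)$. Suppose that $\mathcal N_U(s,r)<\infty$, and put $\eta=s/2$. Given a ball with center $a\in U$, use (4) to find $e$ with $a\in U(e,s/2)$. The points of $U$ in this ball that are equatorial for $e$ lie in $U(e,s)$, so finitely many balls of radius $r$ cover them. The remaining points of $U$ in the ball, if any, lie in three balls centered in $U$ whose squared radius is smaller by $\eta^2$. Finitely many repetitions give $\mathcal N(U,r)<\infty$.

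(c) By (b), we may assume that some $a\in U$ has $D:=\operatorname{dep}(a)>0$. Let $0<s\le D$ and choose $e$ with $a\in U(e,D+s/2)$. Then $U(e,s)$ contains every point $a+(D-s/2)e+u$ with $u\perp e$ and $\|u\|^2\le Ds-s^2/4$. Since $H$ is infinite-dimensional, $\chi_U(s)\ge\sqrt{3Ds/4}$. □

The last lemma turns almost critical quadruples into critical ones.

**Lemma 2.8.** *Suppose that $d=0$ or $\delta>d$. Let $c>\delta$ and $\varepsilon,L>0$. The following holds for all $\xi>0$ that are small enough in terms of $k,d,\delta,c,\varepsilon,L$ only. If $(s,r,\rho,b)\in[0,L]^4$ satisfies* (C1) *and*
$$b^2+(r-\rho)^2\le\delta^2+\xi, \tag{7}$$
$$(t+c+\varepsilon-b)^2+\rho^2\le k^2(t^2+r^2)+\xi\quad\text{for all }t\in[0,s], \tag{8}$$
*then $r>\xi$, and $\mathcal N_U(s+\xi,r-\xi)\le\mathcal N_U(s',r')$ for some $(s',r',\rho',b')\in\Gamma(c)$.*

*Proof.* By Lemma 2.7(a), it suffices to find $\lambda\in(0,1)$ and an element of $\Gamma(c)$ with
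$$s'\ge\lambda(s+\xi),\qquad r'\le\lambda(r-\xi). \tag{9}$$
This assertion does not involve $U$, and it implies $r>\xi$ because $r'>0$. Suppose that it fails for a sequence of quadruples with $\xi\to0$. A subsequence converges to some $(s,r,\rho,b)\in\Gamma(c+\varepsilon)$.

Choose $\lambda\in(0,1)$ with $c_\lambda:=(1-\lambda)d+\lambda(c+\varepsilon)>c$, and put $b_\lambda:=(1-\lambda)d+\lambda b$. The quadruple $(\lambda s,\lambda r,\lambda\rho,b_\lambda)$ satisfies (C1). By homogeneity it satisfies (C3) at level $c_\lambda$. The triangle inequality gives
$$\sqrt{b_\lambda^2+\lambda^2(r-\rho)^2}\le(1-\lambda)d+\lambda\delta\le\delta,$$
and the last inequality is strict if $d>0$. Since $b_\lambda<c<c_\lambda$, condition (C3) holds strictly at level $c$.

For $\tau>0$, put
$$s'=\lambda s+\tau,\qquad r'=(1-\tau)\lambda r,\qquad\rho'=(1-\tau)\lambda\rho .$$
Let $b'=b_\lambda+\tau$ if $d>0$, and $b'=b_\lambda$ if $d=0$. For small $\tau$ this quadruple belongs to $\Gamma(c)$. As $s'>\lambda s$ and $r'<\lambda r$, it satisfies (9) for all late terms of the subsequence, a contradiction. □

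## 3. Main Results

We begin with the algorithm. As in the hybrid methods of [10, 14], it shrinks a region known to contain the solutions. The points $y$ satisfying (2) need not form a convex set, so we do not project onto that set. We locate the pairs $(y,Ty)$ in a finite union of products of balls.

**Theorem 3.1.** *Let $c>\delta$ and $\varepsilon>0$. There is $M>0$, depending only on $k,d,\delta,c,\varepsilon,R$, such that*
$$Q(c+2\varepsilon)\le(2E(c))^M .$$

*Proof.* We may assume that $E:=E(c)<\infty$. Suppose first that $d=0$ or $\delta>d$. Put $L=\delta+(1+k)R$, take $\xi\le\varepsilon^2/4$ as in Lemma 2.8, and let
$$\eta=\min\Big\{\frac\xi2,\ \frac{\xi}{(6+2k)L}\Big\}.$$
Let $T\in\mathcal T(V)$ and
$$Y:=\{(y,Ty):y\in U,\ \|y-Ty\|\le\delta\}\neq\emptyset .$$
A *box* is a product $B(a,r)\times B(w,\rho)$ with $a\in U$, $w\in V$, $r\le R$ and $\rho\le kR$. Its *size* is $r^2+\rho^2$.

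The algorithm starts with $B(a_0,R)\times B(Ta_0,kR)\supset Y$, where $a_0\in U$ is arbitrary. In processing a box, it either reaches the level $c+2\varepsilon$ and stops, or replaces the box by at most $E+6$ boxes. These cover the part of $Y$ in the old box, and their sizes are smaller by at least $\eta^2$. By (3), their centers can always be moved into $U\times V$.

To *peel* a box along $(p,p')$ means to apply Lemma 2.5 to the first ball with $p$ and to the second with $p'$. This gives at most six boxes of the required size. They cover all pairs except those whose components are both equatorial. We call these the *remaining pairs* and write them as $(a+u,w+v)$.

Given a box, put
$$s=\operatorname{dep}(a)\le R,\qquad b=\|w-a\|.$$
If $b>L$, then $b>\delta+r+\rho$, so the box misses $Y$ and is discarded. Otherwise $(s,r,\rho,b)\in[0,L]^4$. Condition (C1) holds because $B(a,s)\subset U$ and $w\in V$. There are three cases.

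*Case 1: (7) fails.* Peel along $(w-a,w-a)$. A remaining pair in $Y$ would satisfy
$$\begin{aligned}\delta^2&\ge\|(w-a)+(v-u)\|^2\\&\ge b^2-4b\eta+(\|u\|-\|v\|)^2\\&\ge b^2+(r-\rho)^2-6L\eta,\end{aligned}$$
which implies (7). So the six boxes suffice.

*Case 2: (7) holds and (8) fails.* By (7), $b\le\delta+\varepsilon/2$, so $\ell:=c+\varepsilon-b\ge\varepsilon/2$. Let $t$ maximize $(t+\ell)^2-k^2t^2$ on $[0,s]$. Then (8) fails at this $t$, and the maximum is at least $\ell^2$. For $\mu:=t/(t+\ell)$ it follows that
$$k^2\mu^2\le1-\frac{\ell^2}{(t+\ell)^2}\le1-\frac{\varepsilon^2}{(2R+\varepsilon)^2}=:\kappa^2,\qquad 0<\kappa<1.$$
Fix $I\in\mathbb N$ with $\kappa^IR\le\varepsilon$. Define $Sx=T(a+x)-w$ for $\|x\|\le t$, and run
$$x_0=0,\qquad x_{i+1}=\mu Sx_i\qquad(i=0,\dots,I) \tag{10}$$
for as long as $\|Sx_i\|\le t+\ell$. This is a Halpern iteration with constant step, as in [5]. The iterates stay in $B(0,t)$, and $\|x_{i+1}-x_i\|\le\kappa^iR$.

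If (10) runs to the end, then
$$\|Sx_I-x_I\|\le(1-\mu)\|Sx_I\|+\varepsilon\le\ell+\varepsilon .$$
The displacement of $T$ at $a+x_I$ is then at most $b+\ell+\varepsilon=c+2\varepsilon$, and the algorithm stops.

Otherwise we have found $x$ with $\|x\|\le t$ and $\|Sx\|>t+\ell$. Peel along $(x,Sx)$. A remaining pair in $Y$ would satisfy $\|Sx-v\|\le k\|x-u\|\le kR$, and hence $\|Sx\|\le2kR$. Therefore
$$(t+\ell)^2+\rho^2-6kR\eta\le\|Sx-v\|^2\le k^2\|x-u\|^2\le k^2(t^2+r^2)+2k^2R\eta .$$
Since $(6+2k)kR\eta\le\xi$, this contradicts the failure of (8) at $t$. Again the six boxes suffice.

*Case 3: (7) and (8) hold.* By Lemma 2.8, $r>\xi$ and $\mathcal N_U(s+\xi,r-\xi)\le E$. By (4), choose $e$ with $a\in U(e,s+\xi/2)$. The points of $U\cap B(a,r)$ that are equatorial for $e$ lie in $U(e,s+\xi)$. They are covered by $E$ balls of radius $r-\xi\le\sqrt{r^2-\eta^2}$. Lemma 2.5 covers the other points by three balls. Keeping the second factor, we obtain at most $E+3$ boxes.

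Sizes are nonnegative, so there are no boxes beyond generation $J=\lfloor(1+k^2)R^2/\eta^2\rfloor$. Until the algorithm stops, each generation covers the nonempty set $Y$. Hence it stops, after at most
$$1+(I+1)\sum_{j=0}^{J}(E+6)^j\le(2E)^M$$
evaluations, where $M$ depends only on $I$ and $J$.

It remains to treat $\delta=d>0$. Let $de$, with $\|e\|=1$, be the element of least norm in $\overline{V-U}$. Then $\langle z-x,e\rangle\ge d$ for all $z\in V$ and $x\in U$. If $\|Ty-y\|\le d$, then $Ty=y+de$, and so $y\in F:=U(e,0)$. Thus $T-de:F\to H$ has a fixed point.

Apply the case already proved to this mapping on $F$, with both $d$ and $\delta$ replaced by $0$ and $c$ replaced by $c-d$. Each critical quadruple of the new problem has the form $(s,r,r,0)$ with $(c-d)^2+r^2\le k^2r^2$. Then $(0,r,r,d)\in\Gamma(c)$ for the original problem, and
$$\mathcal N_F(s,r)\le\mathcal N(F,r)\le\mathcal N_U(0,r)\le E .$$
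So $(2E)^M$ evaluations give $x$ with $\|x-Tx+de\|\le c-d+2\varepsilon$, whence $\|x-Tx\|\le c+2\varepsilon$. □

We next show that the same covering numbers obstruct every algorithm. Hiding a solution among many almost orthogonal directions is a standard device in oracle complexity; see [12]. Here the hidden point must lie in a prescribed cap, and the construction must lose arbitrarily little in the level.

**Theorem 3.2.** *Let $c\ge\delta$ and $\varepsilon>0$. There is $M>0$, depending only on $k,\varepsilon,R$, such that*
$$E(c+\varepsilon)\le(2Q_{\rm ran}(c))^M .$$

*Proof.* Assume that $Q:=Q_{\rm ran}(c)<\infty$, and put
$$\zeta=\frac{\varepsilon^2}{16k^2},\qquad\eta=\min\Big\{\frac\varepsilon4,\frac{\varepsilon}{2k},\frac\zeta R,\frac{\zeta^2}{2R^3}\Big\},\qquad m_0=\frac{2R^4}{\zeta^2},\qquad q=\lfloor2m_0Q\rfloor+1 .$$
Let $(s,r,\rho,b)\in\Gamma(c+\varepsilon)$ and $\|e\|=1$. Note that $r\ge\varepsilon/k>\eta$. Since $2q+1\le(4m_0+3)Q$, it is enough to prove that
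$$\mathcal N(U(e,s),r)\le(2q+1)^{\lceil R^2/\eta^2\rceil}.$$
Suppose not. Lemma 2.6 gives $a,u_1,\dots,u_q$ satisfying (6) with $A=U(e,s)$. Translate so that $a=0$. Then $U\subset B(0,R)$ and $\sigma(e)\le s$. Let
$$V=H\ \text{ if }d=0,\qquad V=\{z:\langle z,e\rangle\ge\sigma(e)+d\}\ \text{ if }d>0 .$$
In both cases $d(U,V)=d$.

*Step 1: a mapping with large displacement everywhere.* The function
$$\varphi(t)=\sqrt{k^2(t^2+r^2)-\rho^2},\qquad t\in\mathbb R,$$
is $k$-Lipschitz, because $\rho\le kr$. By (C3) and $\varphi\ge\varphi(0)$,
$$\varphi(t)\ge\varepsilon\quad\text{and}\quad\varphi(t)\ge t+c+\varepsilon-b\qquad\text{for all }t\le s .$$
Define
$$T_0x=\big(b+\varphi(\langle x,e\rangle)-\varepsilon/2\big)e,\qquad x\in U.$$
This mapping is $k$-Lipschitz, and it takes values in $V$ by (C1). Moreover,
$$\|T_0x-x\|\ge\langle T_0x-x,e\rangle\ge c+\varepsilon/2\quad\text{for all }x\in U. \tag{11}$$

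*Step 2: hidden points with small displacement.* Put $u_j'=u_j-\langle u_j,e\rangle e$ and
$$z_j=(b+\langle u_j,e\rangle)e+\frac\rho r\,u_j' .$$
Since $\|u_j'\|\le r$, condition (C2) gives $\|z_j-u_j\|\le\delta$. Since $\langle u_j,e\rangle\ge\sigma(e)-s$, condition (C1) gives $z_j\in V$.

Let $W_j=\{x\in U:\langle x,u_j\rangle\le\zeta\}$. For $x\in W_j$ and $t=\langle x,e\rangle$, we use $\varphi(t)\ge\varepsilon$ and $|\langle u_j,e\rangle|\le\varepsilon/4$ to obtain
$$\begin{aligned}\|T_0x-z_j\|^2&\le(\varphi(t)-\varepsilon/4)^2+\rho^2\\&\le k^2(\|x\|^2+r^2)-\varepsilon^2/4\\&\le k^2\big(\|x\|^2+(r-\eta)^2-2\zeta\big)\\&\le k^2\|x-u_j\|^2 .\end{aligned}$$
The third line uses $r\eta\le\zeta$. This holds because $\mathcal N(U(e,s),r)>1$ forces $r<R$.

This estimate and (11) show that $u_j\notin W_j$. The mapping which equals $T_0$ on $W_j$ and sends $u_j$ to $z_j$ is therefore well defined and $k$-Lipschitz. Extend it by Lemma 2.4, compose with $P_V$, and restrict to $U$. We obtain $T_j\in\mathcal T(V)$ with $T_j=T_0$ on $W_j$.

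*Step 3: one evaluation reveals few of the hidden points.* We argue as in the Johnson bound of coding theory. Suppose that $x\in U$ lies outside $W_j$ for $m\ge1$ indices $j$. Summing over these indices and using (6), we get
$$m^2\zeta^2<\Big\langle x,\sum u_j\Big\rangle^2\le R^2(mR^2+m^2\eta R)\le mR^4+\frac{m^2\zeta^2}2 .$$
Hence $m<m_0$.

Take a randomized algorithm for $V$ with $Q$ evaluations, as in Definition 2.1. Fix its random choices and run it on $T_0$. For all but at most $m_0Q$ indices $j$, every point it evaluates belongs to $W_j$. For such $j$ the run on $T_j$ is the same, and it fails by (11). Averaging over the random choices gives
$$\frac q2\le\sum_{j=1}^q\Pr(\text{the algorithm reaches }c\text{ for }T_j)\le m_0Q .$$
This contradicts the choice of $q$. □

The exponents in Theorems 3.1 and 3.2 depend neither on $H$ nor on the shape of $U$. Combining the two theorems gives the threshold.

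**Theorem 3.3.** *Let $U$ be a nonempty, bounded, closed and convex subset of a real Hilbert space, and let $k>0$ and $0\le d\le\delta$. Define*
$$\Phi:=\sup\Big\{b+\min_{0\le t\le s}\Big(\sqrt{k^2(t^2+r^2)-\rho^2}-t\Big)\Big\}, \tag{12}$$
*where the supremum is over all $s,r,\rho,b\ge0$ such that*
$$r\le\chi_U(s),\qquad\rho\le kr,\qquad b^2+(r-\rho)^2\le\delta^2,\qquad\text{and }\ b\ge d+s\ \text{ if }d>0 .$$
*Then $Q(c)<\infty$ for every $c>\Phi$, and $Q_{\rm ran}(c)=\infty$ whenever $\delta\le c<\Phi$.*

*Proof.* The quadruple $(0,0,0,\delta)$ shows that $\Phi\ge\delta$. For $c>\delta$, a quadruple allowed in (12) has value at least $c$ exactly when it belongs to $\Gamma(c)$.

Let $\delta\le c<c_1<c_2<\Phi$. Some element of $\Gamma(c_2)$ has $0<r\le\chi_U(s)$. By (5), some element of $\Gamma(c_1)$ has $r<\chi_U(s)$. Thus $E(c_1)=\infty$, and Theorem 3.2 gives $Q_{\rm ran}(c)=\infty$.

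Now let $\Phi<c_1<c_2<c$. By Theorem 3.1, it suffices to show that $E(c_2)<\infty$. Otherwise there are $(s_i,r_i,\rho_i,b_i)\in\Gamma(c_2)$ with $\mathcal N_U(s_i,r_i)\to\infty$. Eventually $r_i\le R$. We may replace $s_i$ by $\min\{s_i,R\}$, since all caps of depth at least $R$ equal $U$. So we may assume that the quadruples converge to some $(s,r,\rho,b)\in\Gamma(c_2)$.

If $d=0$ or $\delta>d$, Lemma 2.8 gives an element of $\Gamma(c_1)$ with
$$\mathcal N_U(s',r')\ge\mathcal N_U(s+\xi,r-\xi)=\infty .$$
If $\delta=d>0$, then all $s_i$ vanish, and (5) gives an element of $\Gamma(c_1)$ with $\mathcal N_U(s',r')=\mathcal N_U(0,\lambda r)=\infty$. In both cases $r'\le\chi_U(s')$. Hence $\Phi\ge c_1$, a contradiction. □

The first consequence explains the special role of best proximity points.

**Corollary 3.4.** *Let $k=1$. Then $\Phi=\delta$ if and only if $U$ is compact or $\delta=d$.*

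*Proof.* If $U$ is compact, then $r=\rho=0$ in (12). If $\delta=d$, then $r=\rho$. In both cases, taking $t=0$ gives $\Phi\le\delta$.

Otherwise, let $s=(\delta-d)/2$ and $r=\chi_U(s)$, which is positive by Lemma 2.7(c). For small $g>0$, the choice $\rho=r-g$, $b=\sqrt{\delta^2-g^2}$ is allowed in (12). Its value is
$$\sqrt{\delta^2-g^2}+\sqrt{s^2+2rg-g^2}-s=\delta+\frac{rg}s+O(g^2)>\delta .\qquad\square$$

For $d=0$ and $k\le1$ the threshold takes a simpler form. Condition (C3) is then strongest at $t=s$. Conditions (C2) and (C3) say that $(b,\rho)$ lies in two discs, centered at $(0,r)$ and $(s+c,0)$. If the discs meet, they meet on the segment joining their centers. Thus $(s,r)$ extends to an element of $\Gamma(c)$ if and only if
$$\sqrt{(s+c)^2+r^2}\le k\sqrt{s^2+r^2}+\delta . \tag{13}$$
This is inequality (2) for $x=(s,0)$, $Tx=(s+c,0)$ and $y=(0,r)$. For $k=1$ and $d=0$, it yields
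$$\Phi=\sup_{s\ge0}\Big(\sqrt{s^2+\delta^2+2\delta\sqrt{s^2+\chi_U(s)^2}}-s\Big). \tag{14}$$

Below, $\lesssim$ and $\asymp$ denote inequality and equality up to positive factors independent of the variable that tends to zero.

**Corollary 3.5.** *Let $k=1$, let $U$ be noncompact, fix $d$, and let $\alpha:=\delta-d\downarrow0$.*

*(a) If $d=0$, then $\delta^{2/3}\lesssim\Phi\lesssim\delta^{1/2}$. If also $\chi_U(s)\asymp s^\theta$ as $s\downarrow0$, where $0\le\theta\le1/2$, then $\Phi\asymp\delta^{1/(2-\theta)}$.*

*(b) If $d>0$, then $\Phi-d\asymp\alpha^{1/4}\chi_U(\alpha)^{1/2}$. In particular, $\alpha^{1/2}\lesssim\Phi-d\lesssim\alpha^{1/4}$.*

*Proof.* (a) Write the expression in (14) as $\delta+h$, where $h\ge0$. Then
$$h(h+2\delta+2s)=2\delta\Big(\sqrt{s^2+\chi_U(s)^2}-s\Big)\le2\delta\chi_U(s). \tag{15}$$
Suppose that $\chi_U(s)\le Cs^\theta$ for small $s>0$. Since $\chi_U$ is bounded, we may assume this for all $s>0$. If $h>0$, then (15) gives $h(h+s)\le2C\delta(h+s)^\theta$, and so $h^{2-\theta}\le2C\delta$.

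Suppose next that $\chi_U(s)\ge\beta s^\theta$ for small $s>0$. Taking $s=\delta^{1/(2-\theta)}$ in (14) gives $\Phi\ge(\sqrt{1+2\beta}-1)s$.

The first supposition always holds with $\theta=0$. The second always holds with $\theta=1/2$, by Lemma 2.7(c).

(b) In (12) we have $s\le\alpha$, $r\le\chi_U(\alpha)$ and $0\le r-\rho\le\sqrt{\delta^2-d^2}$. Taking $t=0$ gives
$$\Phi-d\le\alpha+\sqrt{2\chi_U(\alpha)}\,\big(\alpha(2d+\alpha)\big)^{1/4}.$$
Conversely, by Lemma 2.7(a) the choice
$$s=\alpha/2,\qquad b=d+s,\qquad r=\chi_U(\alpha)/2,\qquad\rho=r-\min\{r,\sqrt{\alpha d}\}$$
is allowed in (12). It gives
$$\Phi-d\ge\sqrt{r^2-\rho^2}\ge\sqrt{r\min\{r,\sqrt{\alpha d}\}} .$$
By Lemma 2.7(c), both bounds have the stated order. □

## 4. Examples

We now evaluate the threshold for some particular sets.

**Example 4.1.** Let $U$ be the unit ball of an infinite-dimensional Hilbert space. Then
$$\chi_U(s)=\sqrt{2s-s^2}\ \ (0\le s\le1),\qquad\chi_U(s)=1\ \ (s\ge1), \tag{16}$$
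so only $s\le1$ matters in (12).

(i) *If $d=0$, $k\le1$ and $\delta>0$, then $\Phi$ is the unique positive root $c$ of*
$$c^2(c+1-k^2)=\delta^2(c+1).$$
Indeed, put $u=\sqrt{s^2+r^2}$. The constraint $r\le\chi_U(s)$ becomes $u^2\le2s$. For given $u$, the left side of (13) is smallest at $s=u^2/2$. So (13) can be satisfied if and only if
$$\sqrt{c^2+(1+c)u^2}-ku\le\delta \tag{17}$$
for some $u\in[0,\sqrt2]$. The minimum of the left side over all $u\ge0$ is $c\sqrt{1-k^2/(1+c)}$, which increases with $c$. It is attained at
$$u^2=\frac{k^2c^2}{(1+c)(1+c-k^2)}<1 .$$
This proves the claim.

Fan's point attains this threshold. Suppose that $p=P_UTp$ and $c=\|p-Tp\|>0$. Then $\|p\|=1$ and $Tp=(1+c)p$. For $y\in U$ and $u=\|p-y\|$ we have $\|Tp-y\|^2\ge c^2+(1+c)u^2$. Hence (2) gives (17), and $c\le\Phi$. Thus, on the ball, no algorithm with a bounded number of evaluations has a better guarantee than Fan's point.

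(ii) *If $k>1$ and $d=\delta=0$, then $\Phi=k-1/k$.* This is the case of a nonself mapping known to have a fixed point. Here $b=0$ and $\rho=r$ in (12). The choice $s=r=1$ gives $\Phi\ge k-1/k$, since the Cauchy–Schwarz inequality yields
$$\sqrt{k^2t^2+k^2-1}\ge t+k-1/k .$$
For the reverse inequality, take $t=1/k$ when $s\ge1/k$. When $s<1/k$, take $t=s$. The value is then at most $\sqrt{s^2+2(k^2-1)s}-s$, which increases with $s$ and is at most $k-1/k$ at $s=1/k$.

**Example 4.2.** Let $U$ be the unit ball of $\mathbb R^n$, $n\ge2$. Fix any $k,d,\delta$, and let $\Phi_\infty$ be the threshold of the infinite-dimensional unit ball. Write $\chi_\infty$ for the function in (16).

A cap of depth $s$ lies in a ball of radius $\chi_\infty(s)$ and contains an $(n-1)$-dimensional ball of that radius. Hence $\mathcal N_U(s,r)=1$ for $r\ge\chi_\infty(s)$. For smaller $r$, comparison of volumes gives $\mathcal N_U(s,r)\ge(\chi_\infty(s)/r)^{n-1}$. Theorems 3.1 and 3.2, together with (5), now give the following.

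- If $c>\Phi_\infty$, then $Q(c)$ is bounded independently of $n$.
- If $\delta\le c<\Phi_\infty$, then $Q_{\rm ran}(c)\ge\frac12A^{\,n-1}$ for some $A>1$ independent of $n$.

**Example 4.3.** Let $k=1$, $2\le p<\infty$ and
$$U=\{(\tau,x)\in\mathbb R\times\ell_2:|\tau|^p+\|x\|^p\le1\}.$$
For $s\le1$, the cap $\{\tau\ge1-s\}$ contains an infinite-dimensional ball of radius $s^{1/p}$.

The norm with unit ball $U$ is equivalent to the Hilbert norm, and the resulting space embeds isometrically in $L_p$. In that norm, the midpoint of two points of a cap of depth $s$ has length at least $1-s$. Clarkson's inequality [4] then shows that all such caps have diameter $O(s^{1/p})$. Thus $\chi_U(s)\asymp s^{1/p}$, and Corollary 3.5 gives
$$\Phi\asymp\delta^{p/(2p-1)}\ \text{ if }d=0,\qquad\Phi-d\asymp(\delta-d)^{(p+2)/(4p)}\ \text{ if }d>0 .$$

By Lemma 2.7(b), noncompact sets with empty interior give the remaining exponents $1/2$ and $1/4$. So every exponent in the two ranges of Corollary 3.5 occurs. For these sets and $d=0$, formula (15) shows that the supremum in (14) is approached as $s\downarrow0$, and $\Phi=\sqrt{\delta^2+2\delta\chi(U)}$.

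Table 1 shows the effect of the domain.

Table 1: The threshold $\Phi$ in $\ell_2$ for $k=1$ and $d=0$, to four decimals

| $\delta$ | compact set | unit ball | unit ball of a closed hyperplane |
|---|---|---|---|
| 0.1 | 0.1000 | 0.2309 | 0.4583 |
| 0.01 | 0.0100 | 0.0471 | 0.1418 |
| 0.001 | 0.0010 | 0.0100 | 0.0447 |

## 5. Conclusion

For a nonself Lipschitz mapping on a bounded, closed and convex subset of a Hilbert space, the cost of global minimization of the displacement is governed by the covering numbers of the caps of the domain. Formula (12) gives the exact limit of what finitely many evaluations can guarantee. For nonexpansive mappings on a noncompact domain, this limit equals the promised displacement only in the case of best proximity points.

The results concern the worst target at distance $d$ from the domain, and a particular target, such as $V=U$, may be easier. We have counted only evaluations of $T$ and have not optimized the exponents $M$. The boundary level $c=\Phi$, and the corresponding formula for a fixed pair $(U,V)$, are not settled here.
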